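# WAVELET IDENTIFICATION OF WIENER SYSTEMS WITH BINARY AND QUANTIZED INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wavelet algorithm of Greblicki and Hasiewicz recovers the inverse of a monotone non-linearity when the input and the noise are Gaussian. We keep the noise Gaussian, let the white input be binary or only nearly Gaussian, and ask whether the asymptotic bias stays small uniformly as the noise level falls to zero. The answer depends on the poles of the linear part. For first-order dynamics with a non-zero pole, the bias vanishes as the input law tends weakly to the Gaussian one. For strictly sub-Gaussian inputs we bound it explicitly, and for noise-free binary input we find its exact asymptotics as the pole tends to the unit circle. With two or more non-zero poles, the bias vanishes in measure with respect to the output vector. This holds both for nearly Gaussian inputs and for strictly sub-Gaussian inputs under fast sampling. Examples with arbitrarily finely rounded Gaussian input show that exceptional output vectors exist, and that one non-zero pole is not enough in a second-order system.

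**Key Words.** Wiener system, wavelets, inverse regression, non-Gaussian input, mutual information, Bernoulli convolution.

## 1. INTRODUCTION

This paper concerns the input signal used to identify a Wiener system, that is, a linear dynamic block followed by a static non-linearity. The kernel and orthogonal series algorithms of Greblicki [4,5], and the wavelet algorithm of Greblicki and Hasiewicz [6], estimate the regression of the input on the output. For Gaussian signals this regression is a multiple of the inverse characteristic. Test signals, however, are often binary, and digitally generated Gaussian signals are rounded. We ask how much the algorithm of [6] suffers from this.

The central limit theorem does not settle the question. Wavelets examine the output on ever finer scales, and the fine digits of a nearly Gaussian sum may reveal its summands. Noise of a fixed positive variance erases these digits. The problem is therefore to obtain bounds that survive as the noise vanishes.

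Non-Gaussian inputs have been handled by changing the algorithm [12,14]. Exact linearity of the regression is a subject of Gaussian characterization theorems [8]. Approximate linearity was established by Hall and Li [7], and with explicit bounds by Steinberger and Leeb [18], for most projections of a high-dimensional vector having a density. The entropy-power bounds on non-linear prediction in [9,17] also need a density.

We assume no density, and the output law may be singular. We first prove a general information inequality (Section 3). We then treat all first-order systems with a non-zero pole (Section 4), and systems with at least two non-zero poles for most output vectors (Section 5). Section 6 shows that, for nearly Gaussian inputs, neither of the last two restrictions can be dropped. The results concern the asymptotic bias, not the sampling error.

## 2. THE WIENER SYSTEM

We consider the stationary regime of

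$$X_{n+1}=AX_n+bU_n,\qquad V_n=c^TX_n+Z_n,\qquad Y_n=m(V_n),$$

with $X_n\in R^d$. Only $U_n$ and $Y_n$ are measured. The eigenvalues of $A$, counted with multiplicity, are called poles. The following assumptions hold throughout.

**Assumption 1.** The poles lie in the open unit disc, $(A,b)$ is controllable, and $c^Tb\ne0$. The characteristic $m$ is continuous and strictly monotone.

**Assumption 2.** The $U_n$ are independent and identically distributed, with zero mean and unit variance. The noise $\{Z_n\}$ is a stationary ergodic zero-mean Gaussian sequence, independent of the input, with variance $\sigma^2\ge0$.

We write $U=U_0$, $X=X_1$, $V=V_1$, $Y=Y_1$, $Z=Z_1$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a random variable and the operator norm of a matrix. The covariance matrix $\Sigma$ of $X$ is non-singular, and $\Sigma=A\Sigma A^T+bb^T$. Taking determinants in $\Sigma-bb^T=A\Sigma A^T$ gives

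$$1-b^T\Sigma^{-1}b=(\det A)^2. \tag{1}$$

Three kinds of input will be used. In their definitions $G$ is standard Gaussian.

- An input is *strictly sub-Gaussian* if $Ee^{tU}\le e^{t^2/2}$ for all $t$. The *binary* input $U=\pm1$ and the uniform input are examples.
- A sequence of inputs, indexed by $k$, is *nearly Gaussian* if their laws converge weakly to that of $G$.
- The $k$th *rounded input* is $U=K/\|K\|$, where $K$ is the integer nearest to $2^kG$. It satisfies $\|U-G\|\le2^{-k}$.

Random vectors that converge in distribution together with their second moments can be coupled so as to converge almost surely and in $L^2$. We use this fact repeatedly.

## 3. THE WAVELET ALGORITHM UNDER NON-GAUSSIAN INPUT

### 3.1. Background

Put $r(v)=E\{U|V=v\}$, $\sigma_V=\|V\|$, $\rho=c^Tb/\sigma_V$ and $\lambda=c^Tb/\sigma_V^2$. For Gaussian input $r(v)=\lambda v$, so the regression of $U$ on $Y$ is $\lambda m^{-1}$. In general it is $r\circ m^{-1}$. We measure the difference by the *distortion*

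$$\Delta=\frac{\|r(m^{-1}(Y))-\lambda m^{-1}(Y)\|}{\|\lambda m^{-1}(Y)\|}=\frac{\|E\{U|V\}-\lambda V\|}{|\rho|}.$$

Since $\lambda V$ is the orthogonal projection of $E\{U|V\}$ on the multiples of $V$,

$$\Delta^2=\rho^{-2}\|E\{U|V\}\|^2-1\le\rho^{-2}-1. \tag{2}$$

Fix any $\bar\sigma>0$ and let $\bar\Delta=\sup_{0\le\sigma\le\bar\sigma}\Delta$.

The quantity $\|E\{U|V\}\|^2$ is the supremum of $2E\{Ug(V)\}-Eg^2(V)$ over bounded continuous $g$. Hence $\Delta$ is lower semicontinuous in $(c,\sigma)$. It follows that $\bar\Delta$ is measurable in $c$, and that it is unchanged if $\sigma=0$ is excluded from the supremum.

### 3.2. Identification Algorithm

For a wavelet $\psi$ let $\psi_{jl}(y)=2^{j/2}\psi(2^jy-l)$. The estimate of [6] is

$$\hat v_{N,n}(y)=\frac{\sum_{i=1}^nU_{i-1}\Psi_N(y,Y_i)}{\sum_{i=1}^n\Psi_N(y,Y_i)},\qquad \Psi_N(y,z)=\sum_{|j|\le N}\sum_l\psi_{jl}(y)\psi_{jl}(z).$$

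The following standard argument shows that $\Delta$ is its relative asymptotic bias.

**Proposition.** We have $\lim_{N\to\infty}\lim_{n\to\infty}\hat v_{N,n}(y)=r(m^{-1}(y))$ almost surely in each of the following cases:

(a) for the Haar wavelet, at almost every $y$ with respect to the law of $Y$;

(b) for any Daubechies wavelet and $\sigma>0$, at every $y=m(v)$ such that $m$ is continuously differentiable near $v$ and $m'(v)\ne0$.

*Proof:* By the ergodic theorem, the inner limit is $E\{U\Psi_N(y,Y)\}/E\Psi_N(y,Y)$ whenever the denominator is non-zero. We have $\Psi_N=\Phi_{N+1}-\Phi_{-N}$, where $\Phi_j$ is the projection kernel at level $j$. This kernel is $O(2^j)$, is supported on $|y-z|\le C2^{-j}$, and has unit integral. In particular, $\Phi_{-N}$ contributes $O(2^{-N})$ to both expectations.

In case (b), the density $f$ of $Y$ and the function $(r\circ m^{-1})f$ are continuous at $y$, and $f(y)>0$. This gives the claim.

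In case (a), let $I_j$ be the dyadic interval of length $2^{-j}$ containing $y$. By the Borel–Cantelli lemma, for almost every $y$ we have $P(Y\in I_j)\ge2^{-3j/2}$ for large $j$. Thus $\Phi_{-N}$ is negligible, and the martingale convergence theorem applies to $E\{U|Y\in I_j\}$. □

### 3.3. Information Bound

Let $h$, $I$ and $D$ denote differential entropy, mutual information and relative entropy. We use four facts from [15]:

- Gaussian laws maximize $h$ at a given variance.
- $I$ is lower semicontinuous under weak convergence.
- $D(\mu\|\nu)\ge\int g\,d\mu-\log\int e^g\,d\nu$ for $\mu$-integrable $g$ (Donsker–Varadhan).
- $D(\mu\|\nu)\ge2\sup_B|\mu(B)-\nu(B)|^2$ (Pinsker).

Let $\det A\ne0$, and define $T,R,S$ in either of two ways:

(i) for any $d$: $T=X$, $R=(1-(\det A)^2)^{1/2}$, $S=b^T\Sigma^{-1}X/R$;

(ii) for $d=1$: $T=V$, $R=|\rho|$, $S=\lambda V/R$.

In both cases $ES^2=1$ and $E\{US\}=R\in(0,1)$; in case (i) this follows from (1). Let $p_0$ be the density of $G$, and let $p(\cdot|u)$ be the Gaussian density with mean $Ru$ and variance $1-R^2$. Put

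$$q(s)=Ep(s|U),\qquad Q_s(du)=\frac{p(s|u)}{q(s)}P_U(du).$$

Thus $Q_s$ would be the law of $U$ given $S=s$ if $S-RU$ were Gaussian. The density $q$ is bounded, and $\log q(s)\ge E\log p(s|U)$ by Jensen's inequality. Therefore

$$|\log(q(s)/p_0(s))|\le C(1+s^2), \tag{3}$$

with $C$ uniform over all inputs and over $R$ bounded away from $1$.

**Theorem.** In cases (i) and (ii),

$$I(U;T)\le-\tfrac12\log(1-R^2) \tag{4}$$

and

$$E\,D(P_{U|T}\|Q_S)\le E\log\frac{q(S)}{p_0(S)}. \tag{5}$$

If the input is strictly sub-Gaussian, then also

$$\|E\{U|T\}-RS\|^2\le-\log(1-R^2)-R^2. \tag{6}$$

The left side of (5) depends on the law of $T$ at all scales. The right side is the mean of a smooth function of $S$, so weak convergence controls it.

*Proof:* Let $\Gamma$ be an independent zero-mean Gaussian vector with covariance $\epsilon\Sigma$, $\epsilon>0$. Since $X=AX_0+bU$ and $X_0$ has the law of $X$,

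$$I(U;X+\Gamma)=h(X+\Gamma)-h(AX_0+\Gamma)=-\log|\det A|-\big[h(X+A^{-1}\Gamma)-h(X+\Gamma)\big].$$

All these entropies are finite. The matrix $A^{-1}\Sigma A^{-T}-\Sigma$ is positive semidefinite, so $A^{-1}\Gamma$ has the law of $\Gamma+\Gamma'$ with $\Gamma'$ independent and Gaussian. The bracket is therefore non-negative. Letting $\epsilon\to0$ proves (4) in case (i), and in case (ii) with $\sigma=0$.

In case (ii) with $\sigma>0$, write $A=a$, absorb $c$ into $b$, and take $\Gamma=Z$. Then $\Gamma'$ has variance $\tau^2=\sigma^2(a^{-2}-1)$, and the bracket equals

$$I(\Gamma';V+\Gamma')=h(\Gamma')-h(\Gamma'|V+\Gamma')\ge\tfrac12\log(1+\tau^2/\sigma_V^2).$$

The inequality holds because the best linear predictor of $\Gamma'$ from $V+\Gamma'$ has error variance $\tau^2\sigma_V^2/(\tau^2+\sigma_V^2)$. As $a^2(1+\tau^2/\sigma_V^2)=1-\rho^2$, we obtain (4).

Next,

$$E\,D(P_{U|T}\|Q_S)=I(U;T)-E\log p(S|U)+E\log q(S).$$

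From $E(S-RU)^2=1-R^2$ we get $-E\log p(S|U)=\frac12\log(1-R^2)-E\log p_0(S)$. So (4) yields (5).

For strictly sub-Gaussian input, apply the Donsker–Varadhan inequality conditionally on $T$, with $g(u)=uE\{U|T\}$. It gives $\|E\{U|T\}\|^2\le2I(U;T)$. The left side of (6) equals $\|E\{U|T\}\|^2-R^2$, so (6) follows from (4). □

For $d=1$, $\sigma=0$ and a finite input alphabet, (4) is also a consequence of the formula of Feng and Hu [3], by which $I(U;X)/\log(1/|a|)$ is the dimension of the law of $X$. That formula is used in [2] to estimate dimensions from conditional laws. Here we argue in the opposite direction.

## 4. FIRST-ORDER SYSTEMS

For $d=1$ the general Theorem applies directly to the internal signal, so no condition on the arithmetic nature of the pole appears. This matters because, for binary input, $X$ is a Bernoulli convolution, whose law can be singular even for $|a|>1/2$ [1].

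**Theorem F:** Let $d=1$ and $A=a\ne0$.

(a) For every strictly sub-Gaussian input and every $\sigma\ge0$,

$$\Delta^2\le\frac{\rho^2}{2(1-\rho^2)}\le\frac{1-a^2}{2a^2}.$$

(b) For nearly Gaussian inputs and any $\rho_0>0$, we have $\Delta\to0$ as $k\to\infty$, uniformly over all $a,b,c,\sigma$ with $|\rho|\ge\rho_0$. In particular, $\bar\Delta\to0$ for each fixed system.

(c) For binary input and $\sigma=0$, let $R,S$ be as in (ii), so that $R^2=1-a^2$. Then, as $|a|\to1$,

$$\Big\|E\{U|V\}-RS+\frac{R^3}{6}(S^3-3S)\Big\|=O(R^4),\qquad \Delta=\frac{1-a^2}{\sqrt6}+O\big((1-a^2)^2\big).$$

*Proof:* (a) Use (6), the inequality $-\log(1-x)-x\le x^2/(2(1-x))$, and $\rho^2\le1-a^2$.

(b) Choose an arbitrary admissible system and noise level for each $k$. Denote the resulting quantities by $U^{(k)}$, $S^{(k)}$, $R_k$, $q_k$, $Q^{(k)}$. Passing to a subsequence, let $R_k\to R\in[\rho_0,1]$. If $R=1$, then (2) suffices, so let $R<1$.

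Couple each input sample with a Gaussian one. Replacing the inputs by their Gaussian partners changes $S^{(k)}$ by at most $\|U^{(k)}-G\|\to0$ in $L^2$. We may therefore assume that $(U^{(k)},S^{(k)})\to(G,S^*)$ almost surely and in $L^2$, the limit being a standard Gaussian pair with correlation $R$.

By weak convergence, $q_k\to p_0$ locally uniformly. By (3) and uniform integrability, the right side of (5) tends to zero. For bounded continuous $g$, Pinsker's inequality gives

$$E\{g(U^{(k)})|S^{(k)}\}-\int g\,dQ^{(k)}_{S^{(k)}}\to0\quad\text{in }L^2 .$$

By the definition of $Q^{(k)}$, the integral converges almost surely and boundedly to $E\{g(G)|S^*\}$.

Take for $g$ the clipping at $\pm L$. Then $\|U^{(k)}-g(U^{(k)})\|\to\|G-g(G)\|$, which is arbitrarily small for large $L$. Hence $E\{U^{(k)}|S^{(k)}\}\to E\{G|S^*\}=RS^*$ in $L^2$, and $\Delta\to0$.

(c) Here $S=R\sum_{j\ge0}a^jU_{-j}$, and each of its moments is bounded uniformly in $a$. The fourth and sixth cumulants of $U$ are $-2$ and $16$, whence

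$$ES^4=3-R^2+O(R^4),\qquad ES^6=15+O(R^2),\qquad E\{US^3\}=3R-2R^3 .$$

Put $H=S^3-3S$ and $w=(E\{U|V\}-RS)/R^3$. These moments give

$$\|H\|^2=6+O(R^2),\qquad E\{wH\}=-1+O(R^2). \tag{7}$$

Let $\theta=R/(1-R^2)$. The mean of $Q_s$ is $\tanh\theta s$, and the right side of (5) equals

$$-\tfrac12\log(1-R^2)-\frac{R^2}{1-R^2}+E\log\cosh\theta S .$$

The first two terms add up to $-\frac12R^2-\frac34R^4-\frac56R^6+O(R^8)$. On the whole line $\log\cosh x=\frac{x^2}{2}-\frac{x^4}{12}+\frac{x^6}{45}+O(x^8)$, so the third term is $\frac12R^2+\frac34R^4+\frac{11}{12}R^6+O(R^8)$. The sum is $R^6/12+O(R^8)$. By Pinsker's inequality,

$$\|E\{U|V\}-\tanh\theta S\|^2\le R^6/6+O(R^8).$$

Since $\tanh\theta S=RS-R^3H/3+O(R^5)$ in $L^2$, this yields $\|w+H/3\|^2\le\frac16+O(R^2)$. By (7), then, $\|w\|^2\le\frac16+O(R^2)$. Again by (7),

$$0\le\|w+H/6\|^2=\|w\|^2-\tfrac16+O(R^2).$$

Thus $\|w\|^2=\frac16+O(R^2)$ and $\|w+H/6\|=O(R)$. As $\Delta=R^2\|w\|$, both claims follow. □

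## 5. SYSTEMS WITH SEVERAL POLES

For $d\ge2$ the general Theorem controls the regression on the state, whereas the algorithm sees only one projection of the state. Two lemmas bridge this gap. The last step of the first follows Kaufman's proof of the projection theorem [10]. The main work is a bound on small balls that is uniform in $k$.

**Lemma 1.** Let $F$ be an invertible $d\times d$ matrix, $d\ge2$, with spectral radius less than one. For $k=1,2,\ldots,\infty$, let $\mu_k$ be the law of $\sum_{j\ge0}F^j\xi_{k,j}$, where the $\xi_{k,j}$ are independent copies of a zero-mean vector $\xi_k$. Suppose that $\xi_\infty$ is Gaussian, $\mu_\infty$ is non-degenerate, and $\|\xi_k-\xi_\infty\|=O(2^{-k})$. Then, for almost every $c$, the image of $\mu_k$ under $x\mapsto c^Tx$ converges in total variation to that of $\mu_\infty$.

*Proof:* Let $B$ be the open unit ball and $|B|$ its volume. For a probability measure $\nu$ and an open set $O$, put

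$$\nu^O(x)=\sup_{y\in x+B}\nu(y+O),\qquad \mathcal N(\nu,O)=|B|^{-1}\int\nu^O(x)\,dx .$$

Then $\mathcal N(\nu,B)\le2^d$ and, for every $y$,

$$\nu(y+O)\le|B|^{-1}\int_{y+B}\nu^O(x)\,dx\le\mathcal N(\nu,O). \tag{8}$$

Fix $J$, and let $\nu_k$ be the law of $\Xi=\sum_{j<J}F^j\xi_{k,j}$. The rest of the series is $F^J$ times an independent vector with law $\mu_k$. By (8),

$$\mu_k(y+F^JO)=E\mu_k\big(F^{-J}(y-\Xi)+O\big)\le|B|^{-1}\int\mu_k^O(x)\,\nu_k(y-F^Jx+F^JB)\,dx .$$

Taking the supremum over a unit ball in $y$ and integrating over its centre, we get

$$\mathcal N(\mu_k,F^JO)\le\mathcal N(\mu_k,O)\,\mathcal N(\nu_k,F^JB). \tag{9}$$

For large $J$ we have $F^JB\subset B$, and the covariance of the Gaussian law $\nu_\infty$ is close to that of $\mu_\infty$. Hence $\mathcal N(\nu_\infty,F^JB)\le C_0|\det F|^J$, with $C_0$ independent of $J$.

For fixed $J$, weak convergence to a law with a density gives $\nu_k(y+F^JB)\to\nu_\infty(y+F^JB)$ locally uniformly in $y$. So the integrands defining $\mathcal N(\nu_k,F^JB)$ converge pointwise. They are dominated by the functions $\nu_k(x+2B)$, which converge pointwise and have the same integral as their limit. The generalized dominated convergence theorem yields $\mathcal N(\nu_k,F^JB)\le2C_0|\det F|^J$ for large $k$.

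Let $\delta=\|F^{-J}\|^{-1}$, so that $\delta B\subset F^JB$. As $J\to\infty$, $\delta^{1/J}$ tends to the least modulus $a_*$ of an eigenvalue of $F$. Since $d\ge2$, we have $|\det F|<a_*^\gamma$ for some $\gamma\in(1,2)$. Choose $J$ so large that $2C_0|\det F|^J\le\delta^\gamma$ and $\delta<1$. Iterating (9), we find for large $k$ and all $y,i$ that

$$\mu_k(y+\delta^iB)\le\mathcal N(\mu_k,F^{iJ}B)\le2^d\delta^{i\gamma}.$$

Consequently, for fixed $\beta\in(1,\gamma)$, the energies

$$\iint|x-y|^{-\beta}\mu_k(dx)\mu_k(dy)=C_{d,\beta}\int|\hat\mu_k(\omega)|^2|\omega|^{\beta-d}d\omega$$

are bounded for large $k$, including $k=\infty$. Here $\hat\mu_k$ is the characteristic function. The identity is [11, Lemma 12.12]; it needs no compact support, since $|x|^{-\beta}$ is a positive mixture of Gaussian kernels.

We also have $|\hat\mu_k(\omega)-\hat\mu_\infty(\omega)|\le C2^{-k}|\omega|$. Passing to polar coordinates and splitting at $|\omega|=L$, we obtain

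$$\int_{|c|=1}\int_R|\hat\mu_k-\hat\mu_\infty|^2(tc)\,dt\,dc=2\int|\hat\mu_k-\hat\mu_\infty|^2(\omega)\,|\omega|^{1-d}d\omega\le C(4^{-k}L^3+L^{1-\beta}).$$

For $L=2^{k/2}$ the bound is summable in $k$. By Plancherel's theorem, for almost every $c$ the projected laws eventually have densities, and these converge in $L^2(R)$ to the Gaussian density. Being probability densities, they converge in $L^1(R)$ as well. □

**Lemma 2.** Let zero-mean vectors $(\alpha_k,\eta_k,\zeta_k)$ converge in distribution, with second moments, to a Gaussian vector $(\alpha,\eta,\zeta)$ with $\operatorname{var}\zeta>0$. Suppose that $\zeta_k$ is independent of $(\alpha_k,\eta_k)$ and that its law converges in total variation. Put $T_k=\eta_k+\zeta_k$, and let $\ell$ be the regression coefficient of $\alpha$ on $\eta+\zeta$. Then $\|E\{\alpha_k|T_k\}-\ell T_k\|\to0$.

*Proof:* The squares are uniformly integrable, so convergence in $L^1$ suffices. The $L^1$ norm in question is the total variation of the signed measure $E\{\alpha_k-\ell T_k;\,T_k\in dv\}$.

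Couple $\zeta_k$ with $\zeta$, independently of $(\alpha_k,\eta_k)$, so that $P(\zeta_k\ne\zeta)\to0$. By the Cauchy–Schwarz inequality, replacing $\zeta_k$ by $\zeta$ changes the signed measure by $o(1)$ in total variation. After the replacement it has density $E\{(\alpha_k-\ell v)f(v-\eta_k)\}$, where $f$ is the density of $\zeta$.

The map sending $(x,y)$ to the function $v\mapsto(x-\ell v)f(v-y)$ is continuous into $L^1(R)$, with norm at most $C(1+|x|+|y|)$. The density therefore converges in $L^1(R)$ to $E\{(\alpha-\ell v)f(v-\eta)\}$. This limit is zero, because $\alpha-\ell(\eta+\zeta)$ has zero mean and is independent of $\eta+\zeta$. □

**Theorem P:** In each of the following cases, $\bar\Delta\to0$ as $k\to\infty$, in Lebesgue measure on every bounded set of output vectors $c$.

(a) The pair $(A,b)$ is fixed, there are at least two non-zero poles, and the inputs are nearly Gaussian.

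(b) The input is fixed and strictly sub-Gaussian, $d\ge2$, and the system is sampled ever faster: $A=e^{A_0/k}$ and $b=b_0/\sqrt k$. Here $(A_0,b_0)$ is controllable and the eigenvalues of $A_0$ have negative real parts.

For the rounded inputs in case (a), $\bar\Delta\to0$ for almost every $c$.

*Proof:* It suffices to show that every subsequence has a further subsequence along which $\bar\Delta\to0$ for almost every $c$. We may therefore assume the rate $O(2^{-k})$ required in Lemma 1. The rounded inputs have this rate already, which will give the last assertion. Once $c$ is fixed, it suffices to prove $\Delta\to0$ along any subsequence and any convergent sequence of noise levels in $[0,\bar\sigma]$.

(a) Let $\mathcal E$ be the range of $A^d$. It has dimension at least two, and $A$ is invertible on it. The vector $A^dX=\sum_jA^j(A^db)U_{-j}$ has non-singular covariance on $\mathcal E$. By Lemma 1, applied in $\mathcal E$, the law of $c^TA^dX$ converges in total variation to a non-degenerate Gaussian law for almost every $c$. Apply Lemma 2 with

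$$\alpha_k=U,\qquad\eta_k=\sum_{j<d}c^TA^jb\,U_{-j}+Z,\qquad\zeta_k=c^TA^dX_{1-d}.$$

Since $|\rho|$ is bounded away from zero, $\Delta\to0$.

(b) Grouping the inputs in blocks of length $k$ puts $X$ in the form of Lemma 1, with

$$F=e^{A_0},\qquad\xi_k=k^{-1/2}\sum_{i=0}^{k-1}e^{A_0i/k}b_0U_{-i}.$$

By Lindeberg's theorem, $\xi_k$ converges in distribution, with second moments, to a Gaussian vector with covariance $\int_0^1e^{A_0t}b_0b_0^Te^{A_0^Tt}dt$. This matrix is non-singular, so $\Sigma$ tends to a non-singular limit. In particular, $(A,b)$ is controllable for large $k$.

For almost every $c$, we have $c^Tb_0\neq0$ and the conclusion of Lemma 1 holds for all the vectors $(F^J)^Tc$, $J\ge1$. Fix such a $c$. For a random variable $\alpha$ put

$$[\alpha]=\min_t\|E\{\alpha|V\}-tV\|.$$

This is a seminorm bounded by $\|\alpha\|$, and $\Delta=[U]/|\rho|$.

Write $X=\Xi+F^J\tilde X$, where $\Xi$ collects the latest $J$ blocks, and $\tilde X$ is a copy of $X$ independent of $\Xi$. Apply Lemma 2 with $\alpha_k$ a coordinate of $\Xi$, $\eta_k=c^T\Xi+Z$ and $\zeta_k=c^TF^J\tilde X$. It shows that each coordinate $x$ of $X$ satisfies $\limsup_k[x]\le C\|F^J\|$. Letting $J\to\infty$ gives $[x]\to0$.

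Now use case (i) of the general Theorem. Here $R^2=1-e^{2\operatorname{tr}A_0/k}=O(1/k)$, so (6) gives

$$\|E\{U|X\}-b^T\Sigma^{-1}X\|=O(1/k).$$

As $Z$ is independent of $(U,X)$,

$$[U]=[E\{U|X\}]\le k^{-1/2}[b_0^T\Sigma^{-1}X]+O(1/k)=o(k^{-1/2}).$$

Finally, $\sqrt k\,|\rho|=|c^Tb_0|/\sigma_V$ is bounded away from zero. Hence $\Delta\to0$. □

## 6. SYSTEMS FOR WHICH THE ALGORITHM FAILS

Fix a rounded input, however fine, and let $\sigma=0$. Up to a constant factor, the inputs are independent integers $K_n$. Put $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\chi(x)=Ee(xK_0)$. For $0<x<1$, Poisson's summation formula gives

$$\chi(x)=\frac{\sin\pi x}{\pi}\sum_{l\ge0}(-1)^l\big[g(l+x)+g(l+1-x)\big],\qquad g(u)=u^{-1}\exp(-2\pi^24^ku^2).$$

Since $g$ is strictly decreasing, $\chi(x)>0$. Also $1-\chi(x)=O(x^2)$. Therefore $\gamma_M=\prod_{j\ge1}\chi(M^{-j})>0$ for $M=2,3$. Define

$$W_M=\sum_{j\ge0}M^{-j}K_{-j},\qquad \varepsilon_{M,i}=e(M^iW_M)=e\Big(\sum_{j\ge1}M^{-j}K_{-i-j}\Big).$$

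The variable $\varepsilon_{M,i}$ is bounded, has mean $\gamma_M$, and is independent of $K_0,\ldots,K_{-i}$. Hence

$$\varepsilon_{M,i}\to\gamma_M\quad\text{weakly in }L^2\text{ as }i\to\infty. \tag{10}$$

For $i\ge l$, the product $\varepsilon_{2,i}\varepsilon_{3,l}$ is independent of $K_0,\ldots,K_{-l}$. By stationarity its mean is $E\{\varepsilon_{2,i-l}\varepsilon_{3,0}\}$. So (10) gives

$$\varepsilon_{2,i}\varepsilon_{3,l}\to\gamma_2\gamma_3\quad\text{weakly in }L^2\text{ as }l\to\infty,\ i-l\to\infty. \tag{11}$$

The square integrable functions of $V$ form a closed subspace of $L^2$. A weak limit of functions of $V$ is thus again a function of $V$.

The exceptional set in part (c) below is modelled on the one used by Nazarov, Peres and Shmerkin [13] to produce singular sums of Cantor variables. A related phenomenon for self-similar measures, discreteness of slices in a residual set of directions, was found by Rapaport [16].

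**Theorem C:** Let $\sigma=0$. The following statements hold for every rounded input.

(a) If $d\ge2$ and all poles are zero, then $\Delta^2=\rho^{-2}-1>0$ for almost every $c$.

(b) If $A=\begin{pmatrix}0&0\\1&1/2\end{pmatrix}$, $b=(1,0)^T$ and $c=(t,1)^T$ with $t$ irrational, then $\Delta^2=\rho^{-2}-1=4/(3t^2)$.

(c) If $A=\operatorname{diag}(1/2,1/3)$, $b=(1,1)^T$ and $c=(1,t)^T$, then $\Delta^2\ge3/32$ for all $t$ in a dense $G_\delta$ subset of $(0,\infty)$ that does not depend on $k$.

In none of these cases does $\bar\Delta$ tend to zero as $k\to\infty$.

*Proof:* (a) By controllability, the numbers $c^TA^jb$, $0\le j<d$, are linearly independent over the rationals for almost every $c$. Then $V$ determines $K_0$, and equality holds in (2).

(b) Up to a factor, $V=tK_0+\sum_{j\ge0}2^{-j}K_{-1-j}$, so that

$$e(2^iV)=e(2^itK_0)\,\varepsilon_{2,i+1}.$$

The numbers $\tau$ modulo $1$ for which $e(\tau K_0)$ is a function of $V$ form a closed subgroup of the circle. By (10), this subgroup contains every limit point of the sequence $2^it$.

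If the subgroup had finite order $L$, the distance from $2^iLt$ to the integers would tend to zero. Doubling a number doubles this distance as long as it is below $1/4$. The distance would thus be eventually zero, and $t$ would be rational. Hence the subgroup is the whole circle. Taking $\tau$ irrational shows that $V$ determines $K_0$. Equality holds in (2), with $\rho^2=t^2/(t^2+4/3)$.

(c) Up to a factor, $V=W_2+tW_3$. For rational $\kappa$ and a positive integer $L$, consider the set of $t>0$ such that

$$|2^it-3^l-\kappa|<1/L\quad\text{for some } l>L \text{ and } i>l+L .$$

This set is open. It contains the corresponding points $(3^l+\kappa)/2^i$, which are dense in $(0,\infty)$ because $\log3/\log2$ is irrational. By Baire's theorem, the intersection over all $\kappa$ and $L$ is a dense $G_\delta$ set.

Let $t$ belong to it. For each rational $\kappa$, (11) shows that along a suitable sequence of pairs $(i,l)$,

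$$e(2^iV)=\varepsilon_{2,i}\,\varepsilon_{3,l}\,e\big((2^it-3^l)W_3\big)\to\gamma_2\gamma_3\,e(\kappa W_3)\quad\text{weakly}.$$

Thus $V$ determines $W_3$, and with it the whole state. By (1),

$$\|E\{U|V\}\|^2=\|E\{U|X\}\|^2\ge b^T\Sigma^{-1}b=\tfrac{35}{36}.$$

On the other hand,

$$\rho^2=\frac{(1+t)^2}{\frac43+\frac{12}5t+\frac98t^2}\le\frac89 .$$

Now (2) gives $\Delta^2\ge\frac{35}{32}-1=\frac{3}{32}$. □

## 7. FINAL REMARKS

1. The distortion depends neither on $m$ nor on the correlation structure of the noise. The results apply to every consistent estimate of the regression of $U$ on $Y$, whether built from wavelets, kernels or Hermite series.

2. For fixed $\sigma>0$, nearly Gaussian inputs give $\Delta\to0$ in every system: take $\zeta_k=Z$ in Lemma 2. The poles matter for uniformity in $\sigma$. By the semicontinuity noted in Section 3.1, the failures in Theorem C persist under positive noise that is small enough for the given $k$.

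3. The law of $W_2/2$ solves the two-scale equation $\phi(y)=\sum_lc_l\phi(2y-l)$, which defines the scaling function in [6], with $c_l=2P(K_0=l)$. By (10) its characteristic function does not vanish at infinity, so it has no density. Theorem F(b) covers this singular law. Theorem C(b) shows that adding one irrational tap then makes the distortion as large as (2) permits.

4. For binary input and a single pole $a=0.95$, Theorem F(a) gives $\Delta<0.24$ at every noise level. Without noise, the leading term in Theorem F(c) is about $0.04$.

5. For any order and every $c$, a strictly sub-Gaussian input and $\det A\ne0$ give $\Delta^2\le-2\rho^{-2}\log|\det A|-1$. This follows from (2), (6) and $\|E\{U|V\}\|\le\|E\{U|X\}\|$.

6. We have not determined whether exceptional output vectors exist in Theorem P(b). For $d\ge2$ and exactly one non-zero pole, we have shown only that failure can occur.
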